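# The Spiral Optimization Algorithm: Generic Initial Points and Power-of-Two Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence proof for the spiral optimization (SPO) algorithm of Tamura and Yasuda needs the centers to lie on a lattice. With $m\ge3$ randomly placed search points, the spiral vectors almost surely generate a dense group instead. This paper asks in which dimensions $n$ a random placement nevertheless secures convergence on all $C^\infty$ objectives with compact level sets. For their rotation and step rate, in exact arithmetic, the answer is exactly the powers of two. In those dimensions, almost every placement gives a stationary accumulation point for every sufficiently smooth objective. In every other dimension, almost every placement admits a $C^\infty$ objective, depending on the placement, that has one stationary point and on which the gradients at the centers stay away from zero. In power-of-two dimensions, the same failure occurs in class $C^\kappa$ when $m\ge12\kappa+14$. The published theorem is therefore false as stated. Other rotations restore the almost sure guarantee for smooth objectives in every dimension, given enough search points.**

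***Index Terms*—Convergence, cyclotomic polynomial, Diophantine approximation, direct search, spiral optimization (SPO) algorithm.**

## I. Introduction

The spiral optimization (SPO) algorithm [1] minimizes a function on $\mathbb R^n$ by turning $m$ search points around the best one, called the center, and contracting them toward it. It only compares objective values, and it accepts any improvement.

The algorithm thus belongs to direct search with simple decrease. The convergence theory of this class rests on Torczon's argument [2]: iterates confined to a lattice cannot improve forever in a compact set, so the step size must shrink. Audet [3] showed by examples that rationality requirements in this theory cannot simply be removed. Methods without a lattice use a different acceptance test, such as sufficient decrease [4] or exclusion of points near earlier ones [5]. Huang and Zhang [6] recently analyzed nonconvergence of probabilistic direct search, where the cause is a shortage of descent directions.

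For the SPO algorithm, Tamura and Yasuda found a rotation that periodically generates descent directions [7]. They then added a step rate rule and stated convergence to a stationary point for $C^1$ objectives [8, Th. 2]. Their experiments place the initial points at random. However, the proof of [8, Lemma 4] treats the integer combinations of the spiral vectors as a discrete set. This is correct for $m=2$. For $m\ge3$, that set is almost surely dense.

This paper asks in which dimensions random placement is safe nonetheless. We know of no earlier treatment of this question. For $C^\infty$ objectives the answer depends on whether $z^n+1$, the characteristic polynomial of the rotation, is irreducible over $\mathbb Q$, that is, on whether $n$ is a power of two. The reason has two parts.

- Point 1: If the step size stops shrinking away from stationary points, then the small displacements along a limit trajectory are extremely close to one hyperplane.
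- Point 2: A factor of $z^n+1$ supplies a hyperplane containing many small displacements. Without a factor, almost every placement has no hyperplane that is even approximately of this kind.

The failures occur although descent directions are polled in every period, and they occur for almost every placement. The failing objective depends on the placement. We do not claim that a fixed objective fails from random initial points.

Section II defines the algorithm, and Section III states the theorems. Section IV analyzes runs whose step size does not vanish. Sections V and VI prove convergence and nonconvergence, respectively. Section VII gives other rotation settings. The Appendix states the classical results that we use.

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. The positive constants $c,C$ may change from line to line. "Almost every" refers to Lebesgue measure. For a finite set $B$ of vectors, a *$B$-path* has consecutive differences in $\pm B$. A set is *$B$-connected* if any two of its points are joined by a $B$-path inside it.

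## II. Definition of the SPO Algorithm

### A. Algorithm

Let $n\ge2$. The rotation of [8, eq. (40)] is given on the unit vectors by
$$Re_i=e_{i+1}\quad(i<n),\qquad Re_n=-e_1. \tag{1}$$
Thus $R^n=-I$, and the minimal polynomial of $R$ is $z^n+1$. We study [8, Algorithm 2] without a termination criterion.

> **Algorithm 1**
>
> **Step 0.** Choose $m\ge2$ and $h\in(0,1)$.
>
> **Step 1.** Place $x_i(0)=p_i$ $(i=1,\dots,m)$. Let $x^\star(0)$ be the best of these points, and put $k=k^\star=0$.
>
> **Step 2.** Put $r(k)=1$ if $k\le k^\star+2n-1$, and $r(k)=h$ otherwise.
>
> **Step 3.** Put $x_i(k+1)=x^\star(k)+r(k)R\,(x_i(k)-x^\star(k))$ for all $i$.
>
> **Step 4.** If the best new point (the first, in a tie) is strictly better than $x^\star(k)$, make it $x^\star(k+1)$ and put $k^\star=k+1$. Otherwise keep the center.
>
> **Step 5.** Increase $k$ by one and go to Step 2.

We call $(p_1,\dots,p_m)$ the *placement*. An objective $f\in C^1(\mathbb R^n)$ is *admissible* if the values $f(p_i)$ are distinct and $\{f\le\max_i f(p_i)\}$ is compact.

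*Remark 1:* Condition 1 of [8] forces $R^n=-I$, and Condition 2 forces $R$ to have a cyclic vector. Every rotation allowed there is therefore similar to (1). The iteration commutes with linear changes of coordinates, so our theorems cover all these rotations. For (1), Condition 2 holds for almost every placement.

### B. Spiral Vectors

Put $\gamma(k)=r(0)\cdots r(k)$. If the center at iteration $k$ is the $i$th search point, induction on Step 3 gives
$$x_j(k+1)=x^\star(k)+\gamma(k)R^{k+1}(p_j-p_i). \tag{2}$$

Let $d_j=p_j-p_1$, $q=n(m-1)$ and $\mathcal O=\mathbb Z[z]/(z^n+1)$. Identify $\mathcal O^{m-1}$ with $\mathbb Z^q$ by taking coefficients, and define
$$\Pi a=\sum_{j=2}^m a_j(R)\,d_j,\qquad \Lambda=\Pi\,\mathbb Z^q .$$
We extend $\Pi$ linearly to $\mathbb R^q$. For each $i$, the vectors $R^s(p_j-p_i)$ generate the group $\Lambda$.

## III. Convergence Conditions for Generic Placements

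### A. Loss of the Lattice

The first lemma shows that the argument of [2], [8] is unavailable.

*Lemma 1:* If $m\ge3$, then for almost every placement $\Pi$ is injective on $\mathbb Z^q$ and $\Lambda$ is dense in $\mathbb R^n$.

*Proof:* For each $a\ne0$, the equation $\Pi a=0$ is a nontrivial linear condition on $(d_2,\dots,d_m)$. This gives injectivity.

For almost every $d_2$, the vectors $d_2,\dots,R^{n-1}d_2$ form a basis. If $\Lambda$ is not dense, some $\xi\ne0$ satisfies $\xi^\top\Lambda\subset\mathbb Z$. Given $d_2$, only countably many $\xi$ are possible. For each of them, $\xi^\top d_3\in\mathbb Z$ holds on a null set of $d_3$. ∎

### B. Main Theorems

As in [8], convergence means
$$\liminf_{k\to\infty}\|\nabla f(x^\star(k))\|=0. \tag{3}$$
A *trap* for a placement is an admissible objective with compact level sets and exactly one stationary point, on which
$$r(k)=1\ \text{ for all }k,\qquad \inf_k\|\nabla f(x^\star(k))\|>0 .$$

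*Theorem 1:* Let $n\ge2$ and $m\ge3$.

1) If $n$ is a power of two, there is an integer $\kappa_0=\kappa_0(n,m)$ such that, for almost every placement, (3) holds for every admissible $f\in C^{\kappa_0}(\mathbb R^n)$.
2) If $n$ is not a power of two, almost every placement has a trap of class $C^\infty$.

*Theorem 2:* Let $n\ge2$ be a power of two, let $\kappa\ge1$ be an integer, and let $m\ge12\kappa+14$. Then almost every placement has a trap of class $C^\kappa$.

Theorem 1-2) covers the settings $(n,m)=(5,5)$ and $(10,5)$ used in [8]. By Theorem 2, the smoothness required in Theorem 1-1) must grow with $m$. Together, the theorems show that for $m\ge26$ the $C^1$ statement of [8] fails for almost every placement in every dimension $n\ge2$.

## IV. Analysis of Dynamics

In this section $f$ is admissible and $\Lambda$ spans $\mathbb R^n$. The next lemma is the standard part of the theory [2], [8].

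*Lemma 2:* If $\gamma(k)\to0$, then (3) holds.

*Proof:* There are infinitely many $k$ with $r(k)=h$. For each of them, iterations $k-2n,\dots,k-1$ left the center unchanged. By (2), they tested every direction $v=R^s(p_j-p_i)$ without success, at step sizes at most $\gamma(k-2n)$. The mean value theorem and uniform continuity of $\nabla f$ on bounded sets give $\nabla f(x^\star(k))^\top v\ge-o(1)$ along these $k$. The directions span $\mathbb R^n$ and occur in opposite pairs, so the gradients tend to zero along these $k$. ∎

For the rest of the section, suppose that $\gamma(k)\not\to0$. Then $\gamma(k)$ equals a constant $\bar\gamma>0$ for all large $k$, and the center moves infinitely often. We extract a trajectory that nearly repeats itself.

*Lemma 3:* There are distinct accumulation points $y_0,y_1,\dots$ of the centers with the following properties, where $u_t=y_t-y_0$.

1) The function $f$ is constant on $P=\{y_0,y_1,\dots\}$.
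2) For all $t,t'$, we have $u_t-u_{t'}=\bar\gamma\,\Pi a$ with $a\in\mathbb Z^q$ and $|a|\le C|t-t'|$.
3) For each integer $L\ge1$, the set
$$T_L=\{t\ge0:\ \|u_t\|<1/L,\ \ y_{t+j}=y_j+u_t\ \ (0\le j\le L)\}$$
is infinite and has bounded gaps.

*Proof:* Let $z_0,z_1,\dots$ be the successive distinct centers after the last contraction. They lie in a compact set $K$, and their steps belong to a finite set. In $K^{\mathbb N}$, the limit points of the shifts of $(z_k)$ form a nonempty compact shift-invariant set. By Birkhoff's theorem, it contains a uniformly recurrent point $(y_j)$.

Each block $(y_0,\dots,y_L)$ is a limit of blocks $(z_k,\dots,z_{k+L})$ with $k\to\infty$. Since there are finitely many steps, it is also an exact translate of such a block. This gives distinctness and 2). Monotonicity of $f(z_k)$ gives 1). Finally, a shift of $(y_j)$ that is close enough to $(y_j)$ has the same first $L$ steps. Uniform recurrence therefore gives 3). ∎

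The following lemma establishes Point 1. The subspaces in its proof are a variant of Glaeser's paratangent spaces [9].

*Lemma 4:* Let $N\ge1$ and $f\in C^{nN+1}$, and suppose that $\nabla f(y_0)\ne0$. Then there are a unit vector $\nu$ and an integer $L$ such that
$$|\nu^\top(u_t-u_{t'})|\le\|u_t-u_{t'}\|^N\qquad(t,t'\in T_L).$$

*Proof:* Let $\mathcal I_s$ be the set of $C^s$ functions on $\mathbb R^n$ that vanish on $P$, and put
$$W_s=\{w:\ \partial_wF=0\text{ on }P\text{ for all }F\in\mathcal I_s\}.$$
These subspaces increase with $s$. Since $f-f(y_0)\in\mathcal I_{nN+1}$, we have $W_{nN+1}\ne\mathbb R^n$. Hence two consecutive members of $W_1,W_{1+N},\dots,W_{1+nN}$ coincide, say $W_s=W_{s+N}=W$.

For $F\in\mathcal I_{s+N}$ and $w\in W$, induction gives $\partial_w^iF\in\mathcal I_{s+N-i}$ for $i\le N$. Taylor's theorem then yields
$$|F(y+w)|\le C_F\|w\|^{N+1}\qquad(y\in P,\ w\in W,\ \|w\|\le2). \tag{4}$$

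We claim that, for some $L$, every $u=u_t-u_{t'}$ with $t,t'\in T_L$ satisfies $\operatorname{dist}(u,W)\le\|u\|^N$. Otherwise, for every $L$ there is such a vector $u=w+v$ with $w\in W$, $v\perp W$ and $\|v\|>\|u\|^N$. Along a subsequence, $v/\|v\|$ tends to a unit vector $e\perp W$.

Fix $j$ and $F\in\mathcal I_{s+N}$. For $L\ge j$, both $y=y_j+u_{t'}$ and $y+u$ belong to $P$, and they tend to $y_j$ as $L\to\infty$. By (4), $F(y+w)=o(\|v\|)$. Consequently,
$$0=F(y+u)=F(y+w)+\nabla F(y_j)^\top v+o(\|v\|)=\nabla F(y_j)^\top v+o(\|v\|).$$
Thus $\partial_eF(y_j)=0$. Since $j$ and $F$ were arbitrary, $e\in W_{s+N}=W$, a contradiction. Any unit vector $\nu\perp W$ now has the required property. ∎

## V. Proof of Convergence

Here $n$ is a power of two, so $\mathbb F=\mathbb Q[z]/(z^n+1)$ is a field. This enters through the next lemma. Its rank perturbation step goes back to Flanders [10].

*Lemma 5:* Put $\tau=n(qn+2)$. For almost every placement there is $c>0$ such that
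$$|\det(\Pi a^{(1)},\dots,\Pi a^{(n)})|\ge cH^{-\tau} \tag{5}$$
whenever $a^{(1)},\dots,a^{(n)}\in\mathbb Z^q$ are linearly independent and $|a^{(i)}|\le H$.

*Proof:* The determinant is an integer polynomial of degree at most $n$ in $d=(d_2,\dots,d_m)$. We first show that it is not the zero polynomial.

Identify $\mathbb Q^n$ with $\mathbb F$ so that $R$ is multiplication by $z$. Let $V\subset\mathbb F^{m-1}$ be the rational span of the $a^{(i)}$. For $d\in\mathbb F^{m-1}$, the map $\Pi$ becomes $\phi_d(a)=\sum_j a_jd_j$. Choose $d$ to maximize the rank of $\phi_d$ on $V$, and suppose that this rank is $k<n$.

Take $v_1,\dots,v_k\in V$ with independent images, and take a nonzero $a\in V$ with $\phi_d(a)=0$. Because $\mathbb F$ is a field, some $d'$ satisfies $\phi_{d'}(a)\notin\phi_d(V)$. The vectors
$$\phi_{d+td'}(v_1),\ \dots,\ \phi_{d+td'}(v_k),\ \phi_{d'}(a)$$
are independent at $t=0$, and hence for small rational $t\ne0$. The last one equals $\phi_{d+td'}(a)/t$. This contradicts maximality, so the polynomial is nonzero.

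Restrict $d$ to a fixed cube. By the sublevel estimate in the Appendix, each determinant has modulus at most $H^{-\tau}$ on a set of measure at most $CH^{-qn-2}$. There are at most $(2H+1)^{qn}$ tuples for each integer $H$. The Borel–Cantelli lemma gives (5) for all large $H$, and decreasing $c$ gives it for all $H$. ∎

*Proof of Theorem 1-1):* Put
$$E=n(\tau+2n)+1,\qquad N=n\tau E^{n-1}+1,\qquad\kappa_0=nN+1 .$$
Fix a placement satisfying (5); in particular, $\Lambda$ spans $\mathbb R^n$. Suppose that (3) fails for an admissible $f\in C^{\kappa_0}$. By Lemma 2, $\gamma(k)\not\to0$. Moreover, $\nabla f(y_0)\ne0$, because $y_0$ is an accumulation point of the centers. Take $\nu$ and $L$ from Lemma 4. The constants below do not depend on $H$.

For large $H$, the set $T_L\cap[0,H]$ has at least $cH$ elements. The corresponding $u_t$ are distinct points of the unit ball, so two of them are within $CH^{-1/n}$ of each other. Their difference gives a nonzero $a(H)\in\mathbb Z^q$ with
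$$|a(H)|\le CH,\qquad\|\Pi a(H)\|\le CH^{-1/n},\qquad|\nu^\top\Pi a(H)|\le CH^{-N/n}. \tag{6}$$
Put $H_i=H^{E^{i-1}}$ and $a^{(i)}=a(H_i)$ for $i=1,\dots,n$.

We show that these vectors are independent when $H$ is large. Suppose that the first $k<n$ are independent and that $a^{(k+1)}$ lies in their span. Cramer's rule gives
$$\delta\,a^{(k+1)}=\sum_{i\le k}\lambda_i a^{(i)}$$
with integers $\lambda_i$, not all zero, and an integer $1\le|\delta|\le CH_k^k$. Complete $a^{(1)},\dots,a^{(k)}$ to $n$ independent vectors by adding unit vectors. Their images under $\Pi$ form a matrix of norm at most $CH_k$. By (5), its least singular value is at least $cH_k^{-\tau-n+1}$. Hence
$$cH_k^{-\tau-2n}\le\|\Pi a^{(k+1)}\|\le CH_k^{-E/n},$$
which is impossible for large $H$.

We may therefore apply (5) to $a^{(1)},\dots,a^{(n)}$. In an orthonormal basis containing $\nu$, (6) shows that one row of the matrix is $O(H^{-N/n})$ and the others are bounded. Thus
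$$cH^{-\tau E^{n-1}}\le CH^{-N/n}.$$
This contradicts the choice of $N$ as $H\to\infty$. ∎

## VI. Proof of Nonconvergence

We translate the placement so that $p_1=0$, and we assume that $\Pi$ is injective on $\mathbb Z^q$.

### A. From Connected Sets to Traps

The following proposition reduces the construction of a trap to a geometric problem.

*Proposition 1:* For each finite set $B\subset2\Lambda$ there is a finite set $T\subset\Lambda$ with the following property. Let $A\ni0$ be bounded, infinite and $B$-connected, and put $S=A+T$. Suppose that

1) every point of $S$ is isolated in $S$;
2) in some linear coordinates $\xi_1,\dots,\xi_n$, the set $S$ lies on a graph $\xi_n=\psi(\xi_1)$, where $\psi\in C^\kappa(\mathbb R)$ and $1\le\kappa\le\infty$.

Then the placement has a trap of class $C^\kappa$.

*Proof:* We take three steps.

*Step 1: A graph of possible centers.* The sets $p_i+(I-R)\Lambda$ are disjoint. Indeed, an intersection would give $1\in(1-z)\mathcal O$ by injectivity of $\Pi$, and evaluation at $z=1$ modulo 2 excludes this. Take their union as a vertex set, and give color $i$ to the $i$th set. Join a vertex $x$ of color $i$ to $x+R^s(p_j-p_i)$ for all $s$ and all $j\ne i$. That point has color $j$. The graph is undirected, locally finite, and invariant under translations by $(I-R)\Lambda$.

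Two edges lead from a vertex $x$ of color 1 through $x+R^sd_j$ to $x+(I-R)R^sd_j$. Hence $0$ is connected to all of $(I-R)\Lambda$. This group contains $2\Lambda$, since $2I=I-R^n$. Choose a finite connected vertex set $T_0\supset B\cup\{0\}$, and let $T$ consist of $T_0$ and its neighbors.

The set $A+T_0$ induces an infinite connected subgraph. By König's lemma, this subgraph contains a geodesic ray $z_0=0,z_1,\dots$. Nonconsecutive vertices of the ray are not adjacent. The ray and all its neighbors lie in $S$. List them without repetition as $s_1,s_2,\dots$ in this order: the neighbors of $z_0$ off the ray, then $z_0$, then the new neighbors of $z_1$ off the ray, then $z_1$, and so on.

*Step 2: The objective.* Write $\xi'=(\xi_1,\dots,\xi_{n-1})$. For large $M$, choose a smooth function $\chi(\xi')$ that equals $\sqrt{M^2-\|\xi'\|^2}$ on a ball containing the projection of $S$. Put
$$f_0=\|\xi'\|^2+\bigl(\xi_n-\psi(\xi_1)+\chi(\xi')\bigr)^2 .$$
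This function has compact level sets and equals $M^2$ on $S$. Its only stationary point is its zero. Hence $\|\nabla f_0\|$ has a positive minimum $\mu$ on the compact set $K=\{M^2/2\le f_0\le2M^2\}$.

By 1), there are smooth functions $\varphi_l\ge0$, supported in $K$, that equal 1 at $s_l$ and vanish at all other points of $S$. Choose $\varepsilon_1>\varepsilon_2>\dots>0$ so small that $\sum_l\varepsilon_l\varphi_l$ converges with all derivatives and has gradient norm at most $\mu/2$. Then $f=f_0+\sum_l\varepsilon_l\varphi_l$ is of class $C^\kappa$, has compact level sets, and has exactly one stationary point. Furthermore, $f(s_l)=M^2+\varepsilon_l$ and $\|\nabla f(s_l)\|\ge\mu/2$.

*Step 3: The run.* By the order of the list, the only neighbor of $z_l$ that is better than $z_l$ is $z_{l+1}$. The initial points are $z_0$ and some of its neighbors, so their values are distinct. The first center is $z_0$ or $z_1$, and its index equals its color.

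Suppose that the center has just become $z_l$, that its index equals its color, and that no contraction has occurred. By (2), the next $2n$ iterations run through the neighbors of $z_l$. The center therefore moves to $z_{l+1}$ before Step 2 of the algorithm contracts, and the new index is the color of $z_{l+1}$. Induction shows that $f$ is a trap. ∎

Both constructions of $A$ use the next lemma.

*Lemma 6:* For $j\ge0$, let $B_j$ be a nonempty finite set of nonzero vectors. Let $\Gamma_j$ and $Q_j$ be finite $B_j$-connected sets such that, for some $w_j$,
$$\{0,w_j\}\subset\Gamma_j,\qquad w_j+(B_{j+1}\cup\{0\})\subset Q_j .$$
Suppose that $\sum_j\max\{\|x\|:x\in\Gamma_j\cup Q_j\}<\infty$. Then
$$A=\bigcup_{j\ge0}(Q_0+\dots+Q_{j-1}+\Gamma_j) \tag{7}$$
contains $0$ and is bounded, infinite and $B_0$-connected. Its accumulation points have the form $\sum_jy_j$ with $y_j\in Q_j$.

*Proof:* If $Y$ is $B_{j+1}$-connected, then $Q_j+Y$ is $B_j$-connected, because $Q_j+y$ and $Q_j+y+b$ share the point $w_j+y+b$ for $b\in B_{j+1}$. By induction, each set in the union is $B_0$-connected. Consecutive sets share the point $w_0+\dots+w_j$.

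Summability gives boundedness. The set $A$ contains a translate of every $Q_j$, so it has distinct points arbitrarily close together and is infinite. Each set in the union is finite, so a diagonal argument gives the last assertion. ∎

### B. Dimensions Other Than Powers of Two

We first show that paths in a dense group can keep away from a given finite set.

*Lemma 7:* Let $W\ne\{0\}$ be a subspace. Let $B\subset W$ consist of $\ell\ge\dim W+2$ rationally independent vectors of length at most $\delta$ that generate a dense subgroup $G$ of $W$. Let $F\subset\mathbb R^n$ be finite and nonempty. Then there are $w\in G$ and $\eta>0$ such that, within the ball $\|x\|\le(\ell+1)\delta$,

1) a $B$-path joins $0$ to $w$;
2) each $y\in G$ with $\|y-w\|<\eta$ is joined to $w$ by a $B$-path whose vertices have distance at least $\eta$ from $F$.

*Proof:* Let $\Theta:\mathbb R^\ell\to W$ send the unit vectors to the elements of $B$. It identifies $\mathbb Z^\ell$ with $G$, and its kernel has dimension at least two. Put $J=\#F$ and $M=3\ell(J+1)$. Let $Y$ be the image of the integer vectors of length at most $20M$.

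Choose $w\in G\setminus(F+Y)$ with $\|w\|<\delta/2$. Choose $\eta<\delta/2$ so that $2\eta$ is smaller than $\operatorname{dist}(w,F+Y)$ and smaller than the length of every nonzero element of $Y$. Let $\hat w,\hat y\in\mathbb Z^\ell$ represent $w,y$. Rounding the segment $[0,\hat w]$, as in the Appendix, gives 1).

Call $a\in\mathbb Z^\ell$ an *obstacle* if $\operatorname{dist}(\Theta a,F)<\eta$. By the choice of $\eta$, a ball of radius $10M$ contains at most $J$ obstacles, and no obstacle lies within $20M$ of $\hat w$ or $\hat y$. Call a segment *free* if its distance from every obstacle exceeds $\ell$.

If $\|\hat y-\hat w\|\le4M$, the segment $[\hat w,\hat y]$ is free. Otherwise, choose a direction in $\ker\Theta$ orthogonal to this segment and call it vertical. Cut the segment into pieces of length between $M$ and $2M$, and consider the vertical strip of height $M$ above it.

In a rectangle of this strip of width at most $4M$, one of any $J+1$ parallel segments spaced $3\ell$ apart is free, since an obstacle spoils at most one of them. Hence each piece carries a free vertical segment of height $M$. For the first and last pieces, take those at $\hat w$ and $\hat y$. For the same reason, consecutive vertical segments are joined by a free horizontal segment.

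In both cases we obtain a free polygon from $\hat w$ to $\hat y$ that $\Theta$ maps into $[w,y]$. Rounding it gives 2). ∎

*Proposition 2:* Suppose that $2\Lambda$ contains a subgroup $G$ that is dense in a proper subspace $W$ and has rank $\ell\ge\dim W+2$. Then the placement has a trap of class $C^\infty$.

*Proof:* Enumerate $\Lambda$ as $c_0,c_1,\dots$. Let $B_0$ be a basis of $G$, with lengths at most $\delta_0$.

Suppose that $B_j$, $\delta_j$ and $Q_0,\dots,Q_{j-1}$ have been chosen, with $B_j$ generating a finite-index subgroup $G_j$ of $G$. Then $G_j$ is dense in $W$. Apply Lemma 7 to $B_j$ and $F=c_j-(Q_0+\dots+Q_{j-1})$. We obtain $w_j$, $\eta_j$, and a path $\Gamma_j$ from $0$ to $w_j$.

Choose $0<\delta_{j+1}\le\delta_j/2$ with $2(\ell+1)\delta_{j+1}<\eta_j$. A dense subgroup is generated by its elements in any neighborhood of $0$. Hence $G_j$ contains a set $B_{j+1}$ of $\ell$ rationally independent vectors of length at most $\delta_{j+1}$. Let $Q_j$ be the union of the paths from $w_j$ to $w_j+b$, for $b\in B_{j+1}$, given by Lemma 7.

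Define $A$ by (7). For any choice of $y_i\in Q_i$,
$$\|y_0+\dots+y_j-c_j\|\ge\eta_j,\qquad\sum_{i>j}\|y_i\|\le2(\ell+1)\delta_{j+1}<\eta_j .$$
Thus no accumulation point of $A$ lies in $\Lambda$. The same holds for $S=A+T\subset\Lambda$, which gives condition 1) of Proposition 1.

Choose coordinates in which $\xi_n$ vanishes on $W$. Then $\xi_n$ takes finitely many values on the bounded set $S$. Replace $\xi_1$ by $\xi_1+\lambda\xi_n$ with $\lambda$ large. Different values of $\xi_n$ now correspond to disjoint closed intervals of $\xi_1$, so condition 2) holds with a smooth $\psi$. ∎

*Proof of Theorem 1-2):* Let $e$ be the largest power of two dividing $n$. Then $n/e$ is odd and at least 3, so $z^e+1$ is a proper factor of $z^n+1$. Put
$$W=(I+R^e)\mathbb R^n,\qquad G=2(I+R^e)\Lambda .$$
The subspace $W$ is proper and has dimension $n-e\ge2$. By Lemma 1, for almost every placement $G$ is dense in $W$ and has rank $(m-1)(n-e)\ge\dim W+2$. Proposition 2 applies. ∎

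### C. Finite Smoothness in Power-of-Two Dimensions

Let $n$ be a power of two again. We need a multiplicative Diophantine estimate, which follows from a Borel–Cantelli argument of the usual kind.

*Lemma 8:* For almost every placement and every $\varepsilon>0$, there is $c>0$ such that
$$\prod_{i=1}^n|(\Pi a)_i|\ge c\,|a|^{n-q-\varepsilon}\qquad(0\ne a\in\mathbb Z^q). \tag{8}$$

*Proof:* Let $\mathrm N$ be the field norm of $\mathbb F$. We first show that, for $H\ge2$,
$$\sum_{b\in\mathcal O,\ 0<|b|\le H}|\mathrm N(b)|^{-1}\le C\log^nH. \tag{9}$$
Since $|\mathrm N(b)|\ge1$, every conjugate $\sigma b$ has modulus in $[(nH)^{1-n},nH]$. Divide the elements into $O(\log^nH)$ classes of the form $Y_\sigma\le|\sigma b|<2Y_\sigma$. In a nonempty class, $Y=\prod_\sigma Y_\sigma$ exceeds $2^{-n}$. The difference of two members has norm at least 1, so it has modulus at least $Y_\sigma Y^{-1/n}$ in some embedding $\sigma$. Comparing volumes in $\mathbb C^{n/2}$ shows that the class has $O(Y)$ members. Each contributes at most $1/Y$, which proves (9).

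Now let $d$ be uniform in a cube, and let $0<|a|\le H$ with $a_j\ne0$. Conditionally on the other $d_i$, the vector $\Pi a$ has density at most $C/|\det a_j(R)|=C/|\mathrm N(a_j)|$, and $|\Pi a|\le CH$. Therefore the product in (8) is at most $H^{n-q-\varepsilon}$ with probability at most
$$CH^{n-q-\varepsilon}(\log H)^{n-1}/|\mathrm N(a_j)| .$$
By (9), the sum over $a$ is $O(H^{-\varepsilon}\log^{2n}H)$. Apply the Borel–Cantelli lemma with $H=2^l$ and rational $\varepsilon$. ∎

*Proof of Theorem 2:* Fix a placement satisfying Lemmas 1 and 8. Let $B_0\subset\mathbb Z^q$ consist of twice the unit vectors, and take $T$ from Proposition 1 for $B=\Pi B_0$. Choose $C_0\ge1$ so that $|t|\le C_0$ whenever $t\in\mathbb Z^q$ and $\Pi t\in T-T$. We take three steps.

*Step 1: Bases at successive scales.* Put
$$\rho=2\kappa+2,\qquad\theta=\frac{q-n}{1+(n-1)\rho}\ge\frac{m-2}{\rho}\ge6 .$$
For a large number $X$, define
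$$X_j=X^{2^j},\quad H_j=X_j/X,\quad\alpha_j=H_j^{-\theta},\quad\beta_j=H_j^{-\rho\theta},\quad\sigma_j=\alpha_jX_j^{-3},\quad D_j=X_j^{3/q}.$$
Then $H_{j+1}=H_jX_j$ and $\alpha_j\beta_j^{n-1}H_j^{q-n}=1$. Below, $o(1)$ tends to zero as $X\to\infty$, uniformly in $j$. Consider the norm
$$g_j(a)=\max\Bigl\{\frac{|a|}{H_j},\ \frac{|(\Pi a)_1|}{\alpha_j},\ \max_{i\ge2}\frac{|(\Pi a)_i|}{\beta_j}\Bigr\}$$
on $\mathbb R^q$. The volume of its unit ball lies between two positive constants independent of $j$ and $X$. For nonzero $a\in\mathbb Z^q$, (8) gives
$$|(\Pi a)_1|\ge c\,\alpha_j\,g_j(a)^{1-q-\varepsilon}H_j^{-\varepsilon}. \tag{10}$$
The left side is at most $\alpha_jg_j(a)$, so $g_j(a)\ge X_j^{-o(1)}$.

By Minkowski's second theorem, $2\mathbb Z^q$ has a basis $B_j$ on which $g_j\le X_j^{o(1)}$. For $j=0$ we keep $B_0$. Let $|a|_j$ be the maximum norm of the coordinates of $a$ in $B_j$. The triangle inequality and Cramer's rule show that $|a|_j$ and $g_j(a)$ agree up to a factor $X_j^{o(1)}$. Put
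$$Z_j=\{a\in\mathbb Z^q:|(\Pi a)_1|\le\sigma_j\},\qquad\Delta_j=(B_j\cup\{0\})-(B_j\cup\{0\}).$$
By (10), distinct points of $Z_j$ are at $|\cdot|_j$-distance at least $X_j^{3/(q-1)-o(1)}$. For large $X$, this gives
$$|a-a'|_j>100D_j\qquad(a\ne a'\text{ in }Z_j). \tag{11}$$
An element $b\in B_{j+1}$ satisfies $|b|_j\le X_j^{1+o(1)}$ and $|(\Pi b)_1|\le\alpha_jX_j^{-\theta+o(1)}$. Hence $\Delta_{j+1}\subset Z_j$.

*Step 2: Random paths.* In this step distances are measured by $|\cdot|_j$. Let $b^*\in B_j$ maximize $|(\Pi b)_1|$, and put $w_j=\lceil X_j\rceil b^*$. By (11), $|(\Pi b^*)_1|>\sigma_j$.

Consider the segment $[0,w_j]$ and the segments $[w_j,w_j+b]$ for $b\in B_{j+1}$. Divide each into equal parts of length at most 1, using between 3 and $X_j^{1+o(1)}$ parts. Move the interior division points by independent random vectors, uniform in $\{|a|_j\le D_j\}$. Round the resulting polygons to $B_j$-paths. Let $\Gamma_j$ be the first path and $Q_j$ the union of the others.

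We claim that some outcome has the following properties, for all $x,y\in\Gamma_j\cup Q_j$ and all $t\in\mathbb Z^q$ with $|t|_j\le C_0$:
$$x-y+t\in Z_j\ \Longrightarrow\ x-y+t\in\Delta_{j+1}, \tag{12}$$
$$x\in Q_j\ \Longrightarrow\ x+t\notin Z_j. \tag{13}$$
Each of $x,y$ lies within distance 1 of an edge of its polygon. There are three cases.

*(a) The two edges share a random vertex.* Then $|x-y+t|_j\le5D_j$. By (11), this vector lies in $Z_j$ only if it is zero.

*(b) They share no random vertex, and one has two random vertices.* Mark $O(D_j)$ equally spaced points on every edge, so that each point of the edge is within 1 of a mark. A mark on an edge with two random vertices is a convex combination in which one vertex has weight at least $1/2$. Conditionally on all other vertices, its difference from a mark on the other edge is uniform in a cube of side between $D_j$ and $2D_j$. By (11), this difference is within $C_0+4$ of $Z_j$ with probability $O(D_j^{-q})=O(X_j^{-3})$. There are at most $X_j^{2+o(1)}D_j^2$ pairs of marks, and $q>6$. Hence some outcome avoids all these events. Fix it. Then $x-y+t\notin Z_j$ in this case.

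*(c) Both edges are first or last edges.* Then $x-y+t=e-e'+a$, where $e,e'$ are polygon endpoints and $|a|_j\le3D_j$. If $e-e'\in\Delta_{j+1}$, then (11) shows that membership in $Z_j$ forces $a=0$. Otherwise exactly one of $e,e'$ is $0$. Whenever exactly one of them is $0$,
$$|(\Pi(x-y+t))_1|\ge(X_j-3qD_j)\,|(\Pi b^*)_1|-\sigma_j>\sigma_j .$$

These cases prove (12). For (13), take $y=0$ on the first edge of the first polygon. Only case (b) and the last inequality in case (c) can then occur.

*Step 3: Flatness and isolation.* On $\Gamma_j\cup Q_j$ we have $g_j\le X_j^{1+o(1)}$. Lemma 6 therefore applies to the images of $B_j,\Gamma_j,Q_j$ under $\Pi$. Let $A$ be the resulting set, and put $S=A+T$. The difference of two points of the closure of $S$ has the form
$$u=\Pi t_0+\sum_{j\ge0}\Pi(x_j-y_j),\qquad x_j,y_j\in\Gamma_j\cup Q_j,\quad|t_0|_0\le C_0 .$$
Put $t_{j+1}=t_j+x_j-y_j$. As long as $t_{j+1}\in Z_j$, property (12) gives $t_{j+1}\in\Delta_{j+1}$. In particular $|t_{j+1}|_{j+1}\le1$, so (12) applies again at the next level. If this continues forever, then $u=\lim_j\Pi t_j=0$.

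Otherwise, let $j$ be the first index with $t_{j+1}\notin Z_j$. The later terms contribute at most $\alpha_jX_j^{2-\theta+o(1)}\le\sigma_j/2$ to the first coordinate of $u$. Hence
$$|u_1|\ge\sigma_j/2,\qquad|u_n|\le\beta_jX_j^2 .$$
Now fix $X$. Since $\rho\theta-2\ge(\kappa+1)(\theta+3)$, we obtain $|u_n|\le C|u_1|^{\kappa+1}$ with $C$ independent of $j$. Whitney's extension theorem gives condition 2) of Proposition 1.

Finally, compare an accumulation point of $S$ with a point of $S$. We may take $x_j\in Q_j$ for every $j$, and $y_j=0$ for all large $j$. By (13), the process above must stop, so $u\ne0$. This gives condition 1), and Proposition 1 completes the proof. ∎

## VII. Settings

The proof of Theorem 1-1) uses the dimension only through an irreducible polynomial. This suggests other rotations. Let $\Phi_{2l}$ denote the $2l$th cyclotomic polynomial.

*Proposition 3:* Let $R$ be an orthogonal matrix with characteristic polynomial $\Phi_{2l}^{\,k}$, and let $m\ge k+1$. Run Algorithm 1 with this $R$ and with $2l$ in place of $2n$. Then, for almost every placement, (3) holds for every admissible $f\in C^\infty(\mathbb R^n)$.

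*Proof:* Let $\zeta$ be a primitive $2l$th root of unity. Put $\mathcal O=\mathbb Z[\zeta]$, $\mathbb F=\mathbb Q(\zeta)$ and $q=(m-1)\deg\Phi_{2l}\ge n$. After a linear change of coordinates, $R$ is multiplication by $\zeta$ on $\mathbb F^k\otimes\mathbb R$, and $R^l=-I$.

In Lemma 5, take $d_j\in\mathbb F^k$. For $a\ne0$, the value $\phi_{d'}(a)$ ranges over all of $\mathbb F^k$, so the same proof gives (5). In particular, $\Lambda$ spans $\mathbb R^n$. Lemmas 2–4 and the proof of Theorem 1-1) apply with period $2l$ and no other change. ∎

The following settings satisfy Proposition 3.

1) *Setting for $n=10$:* Rotate five orthogonal planes by $\pi/11,3\pi/11,\dots,9\pi/11$. The period is 22, and any $m\ge2$ is allowed.
2) *Setting for even $n$:* Rotate $n/2$ orthogonal planes by $\pi/2$. The period is 4, and $m\ge n/2+1$ suffices.
3) *Setting for any $n$:* Take $R=-I$. The period is 2, and $m\ge n+1$ suffices.

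One can also keep (1) and choose rational initial points satisfying Condition 2 of [8]. Then $\Lambda$ is a lattice, and the argument of [8] applies. Our results concern real initial points and exact arithmetic.

## VIII. Conclusion

For the rotation of [8] and at least three search points, almost every placement secures convergence on all admissible $C^\infty$ objectives exactly when the dimension is a power of two. In those dimensions a finite degree of smoothness suffices, and the least such degree grows at least linearly with the number of search points.

Three questions remain open. Our upper and lower bounds on that degree are far apart. In power-of-two dimensions, we have not decided whether $C^1$ suffices almost surely for $3\le m\le25$. We also do not know whether a single objective can be a trap for a set of placements of positive measure.

## Appendix

*Birkhoff's Theorem [11, Ch. 1]:* A continuous self-map of a nonempty compact metric space has a uniformly recurrent point, that is, a point whose return times to each of its neighborhoods form an infinite set with bounded gaps.

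*Sublevel Estimate [12]:* For a cube $K\subset\mathbb R^q$ and an integer $n\ge1$, there is $C$ such that every nonzero integer polynomial $p$ of degree at most $n$ satisfies
$$\operatorname{meas}\{x\in K:|p(x)|\le\varepsilon\}\le C\varepsilon^{1/n}.$$
This follows from [12, Th. 2], since the $L^1(K)$ norms of such polynomials are bounded away from zero.

*Minkowski's Second Theorem [13]:* For a norm on $\mathbb R^q$ whose unit ball has volume $V$, the successive minima of $\mathbb Z^q$ satisfy $\lambda_1\cdots\lambda_q\le2^q/V$. Moreover, $\mathbb Z^q$ has a basis whose vectors have norm at most $q\lambda_q$.

*Whitney's Extension Theorem [14]:* Suppose that a function $\psi$ on a compact subset of $\mathbb R$ satisfies $|\psi(s)-\psi(s')|\le C|s-s'|^{\kappa+1}$. Then it extends to a $C^\kappa$ function on $\mathbb R$. This is the case of [14] in which all prescribed derivatives of positive order are zero.

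*Rounding:* If a polygon joins two points of $\mathbb Z^\ell$, then a nearest-neighbor path joins them with every vertex within maximum-norm distance 1 of the polygon. Indeed, the closed unit lattice cubes meeting the polygon have connected union, and two such cubes that meet share a vertex.

## References

[1] K. Tamura and K. Yasuda, "Spiral dynamics inspired optimization," *J. Adv. Comput. Intell. Intell. Informat.*, vol. 15, no. 8, pp. 1116–1122, 2011.

[2] V. Torczon, "On the convergence of pattern search algorithms," *SIAM J. Optim.*, vol. 7, no. 1, pp. 1–25, 1997.

[3] C. Audet, "Convergence results for generalized pattern search algorithms are tight," *Optim. Eng.*, vol. 5, pp. 101–122, 2004.

[4] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, "Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms," arXiv:2403.05322.

[5] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes, "Adaptive direct search for blackbox optimization," arXiv:2507.23054.

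[6] C. Huang and Z. Zhang, "Non-convergence analysis of probabilistic direct search," arXiv:2606.01320.

[7] K. Tamura and K. Yasuda, "Spiral optimization algorithm using periodic descent directions," *SICE J. Control Meas. Syst. Integr.*, vol. 9, no. 3, pp. 134–143, 2016.

[8] K. Tamura and K. Yasuda, "The spiral optimization algorithm: Convergence conditions and settings," *IEEE Trans. Syst., Man, Cybern., Syst.*, doi: 10.1109/TSMC.2017.2695577.

[9] G. Glaeser, "Étude de quelques algèbres tayloriennes," *J. Analyse Math.*, vol. 6, pp. 1–124, 1958.

[10] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, pp. 10–16, 1962.

[11] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton, NJ, USA: Princeton Univ. Press, 1981.

[12] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.

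[13] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Berlin, Germany: Springer, 1959.

[14] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, pp. 63–89, 1934.
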